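# A Sign-Flipping Proof of Norm Preservation at Initialization in Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Arpit and Bengio (2019) state that a He-initialized ReLU network preserves the norm of every input in a $d$-dimensional subspace once its widths exceed an explicit bound that is logarithmic in the depth. Their proof assumes that a ReLU layer maps such a subspace into another one, which is false. We give a short proof in which a sign symmetry replaces the network by a linear one. It gives their conclusion with their exact width bound, under a size condition met by every network with at most $2d^6$ neurons. A second, longer argument removes the size condition when the error margin is below an absolute constant. In the remaining case we obtain the theorem only after multiplying the width bound by an absolute constant, so there we fall short of full strength. Their two finite-dataset theorems are proved in full.

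## 1 Introduction

Training a deep network is easier when signals neither explode nor vanish at initialization. For the scheme of He et al. (2015), Arpit and Bengio (2019) express this through an *activation norm equality* and a *gradient norm equality*:

$$\|h^l\|\approx\|x\|,\qquad \Big\|\frac{\partial \ell}{\partial W^l}\Big\|_F\approx\|\delta(x,y)\|\,\|x\|\qquad \forall l\in[L].$$

The notation is that of Section 3. Their main result for the forward pass, their Theorem 2, concerns a whole $d$-dimensional subspace $\mathcal X$ of inputs. For $\epsilon,\delta\in(0,1)$ put

$$I(t)=\frac t4-\log\frac{1+\sqrt{1+t}}2,\qquad \Delta=\min\Big\{\frac{\epsilon}{3\sqrt d},\frac{\sqrt\epsilon}{\sqrt3\,d}\Big\},$$

$$B=d\log\frac2\Delta+\log\frac{4L}\delta,\qquad n_*=\frac{B}{I(\epsilon/3)}.$$

They claim that if every width $n_l$ is at least $n_*$, then with probability at least $1-\delta$,

$$(1-\epsilon)^l\|x\|^2\le\|h^l(x)\|^2\le(1+\epsilon)^l\|x\|^2\qquad\forall x\in\mathcal X,\ \forall l\in[L].\tag{1}$$

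Their induction needs $h^1(\mathcal X)$ to lie in a $d$-dimensional subspace. This fails already for $d=1$: the vectors $h^1(x)$ and $h^1(-x)$ are orthogonal, and both are nonzero with probability $1-2^{1-n_1}$.

The induction is valid for a *linear* network whose neurons are switched off by coin flips. We show that passing from that network to the ReLU network costs only the number of cells in one hyperplane arrangement. The proof (Theorem 2) consists of a Chernoff bound, the textbook net for a linear map, and a symmetry. No net has to be carried through a nonlinearity.

Theorem 2 has a size condition that the original statement does not have. Theorem 3 treats networks of any size by a separate argument, and Section 4 identifies the case that remains.

## 2 Relation with Existing Work

Arpit and Bengio (2019) prove the finite-dataset results with two Chernoff calculations and union bounds. Our Lemma 1 and Theorems 1 and 4 follow their argument, with the two calculations merged. Our contribution concerns the subspace theorem, for which we know of no earlier valid proof.

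The closest rigorous result we know is that of Cocola (2022), building on Hand and Voroninski (2019). It uses a worst-case count of the linear pieces of the network and establishes a property stronger than norm preservation. It requires $n_l\ge C_\epsilon\, d\sum_{j<l}\log(en_j/d)$, which grows at least linearly in the depth.

Hanin and Nica (2018) conjugate the weights by random signs to identify the Jacobian at one input with a randomly masked matrix product. Combining sign flips with Schläfli's cell count is the idea of Wendel (1962). Hanin and Rolnick (2019) show that the average number of activation regions is governed by the total number of neurons. Lemma 3 combines the first two ideas to obtain a count of the third kind, restricted to regions where a layer distorts norms.

Giryes, Sapiro and Bronstein (2016) track Gaussian width through a network, allowing it to grow at each layer. For Theorem 3 we track an exponential version, essentially the Wills functional (Vitale, 1996), and show that it stays bounded. We use the inequality of Gordon (1985) followed by coordinatewise optimization, a method familiar from Thrampoulidis, Oymak and Hassibi (2015).

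## 3 Theoretical Results

The network has zero biases and is given by

$$h^0=x,\qquad a^l=W^lh^{l-1},\qquad h^l=(a^l)_+,\qquad l\in[L],$$

where $z_+$ is the coordinatewise positive part. All weights are independent, and the entries of $W^l\in\mathbb R^{n_l\times n_{l-1}}$ are $\mathcal N(0,2/n_l)$. Write $M_l=n_1+\dots+n_l$.

A map *distorts* a vector $u$ if its output $v$ satisfies $\big|\|v\|^2-\|u\|^2\big|>\epsilon\|u\|^2$.

With $y=\sqrt{1+t}$, differentiation gives $I'(t)=t\,\omega(t)$, where $\omega(t)=\frac{y+2}{4y(1+y)^2}$ is decreasing. Hence $I(t)/t^2=\int_0^1s\,\omega(st)\,ds$ is decreasing. Its limit at $0$ is $3/32$, and $I(1)>1/17$. Therefore

$$I(-t)\ge I(t),\qquad \frac{t^2}{17}\le I(t)\le\frac{3t^2}{32}\qquad(0<t<1).\tag{2}$$

In particular $n_*\ge96B/\epsilon^2$. Also $B\ge d$.

### 3.1 Activation Norm Equality

On a fixed vector, a ReLU and a random mask have the same effect on the norm. One calculation therefore serves for both.

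**Lemma 1.** *Let $R$ have $m$ rows and i.i.d. $\mathcal N(0,2/m)$ entries. Let $D$ be an independent diagonal matrix of i.i.d. Bernoulli$(1/2)$ variables. Each of the maps $u\mapsto(Ru)_+$ and $u\mapsto DRu$ distorts a fixed vector with probability at most $2e^{-mI(\epsilon)}$.*

**Proof.** Take $\|u\|=1$. The sign and modulus of a centered Gaussian are independent. So in both cases the squared output norm has the law of $2S/m$, where $S=\sum_iD_{ii}\gamma_i^2$ with independent standard Gaussians $\gamma_i$. For $t=\pm\epsilon$ and $\theta=t/(2+2t)$,

$$\mathbb Ee^{\theta S}=\Big(\frac{1+(1-2\theta)^{-1/2}}2\Big)^m=\Big(\frac{1+\sqrt{1+t}}2\Big)^m.$$

A deviation of $2S/m-1$ beyond $t$ implies $\theta S>mt/4$. By Markov's inequality and (2), this has probability at most $e^{-mI(t)}\le e^{-mI(\epsilon)}$. $\square$

**Theorem 1.** *Fix $N$ inputs. With probability at least $1-\sum_l2Ne^{-n_lI(\epsilon)}$, the inequalities in (1) hold for all these inputs and all $l$.*

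**Proof.** Apply Lemma 1 to $W^l$ and $h^{l-1}(x)$, conditionally on the earlier layers. Take a union bound over inputs and layers, and multiply the one-layer inequalities. $\square$

For an infinite dataset the masked layer is easier to handle, because it is linear.

**Lemma 2.** *The map $DR$ of Lemma 1 distorts some vector of a fixed subspace of dimension at most $d$ with probability at most $2\cdot81^de^{-m\epsilon^2/19}$.*

**Proof.** We use two standard facts (Vershynin, 2012, Lemmas 5.2 and 5.4). The unit sphere of the subspace has a $\rho$-net with at most $(1+2/\rho)^d$ points. The largest modulus of a quadratic form on the sphere is at most $(1-2\rho)^{-1}$ times its largest modulus on that net.

Take $\rho=1/40$ and the form $\|DRu\|^2-\|u\|^2$. Apply Lemma 1 with margin $0.95\epsilon$ at each net point. By (2), $I(0.95\epsilon)\ge\epsilon^2/19$. $\square$

Call layer $l$ *good* if it distorts no $h^{l-1}(x)$ with $x\in\mathcal X$. If all layers are good, then (1) holds. The next lemma is the central step.

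**Lemma 3.** *If $M_l\ge d$, the probability that $l$ is the first layer that is not good is at most*

$$(eM_l/d)^d\cdot2\cdot81^de^{-n_l\epsilon^2/19}.$$

**Proof.** Write $M=M_l$. A pattern $\sigma\in\{\pm1\}^M$ assigns a sign to each neuron in the first $l$ layers. Let $D^j_\sigma$ be the diagonal mask that keeps the neurons of layer $j$ with sign $+1$. Define the linear network

$$h_\sigma^0=x,\qquad a_\sigma^j=W^jh_\sigma^{j-1},\qquad h_\sigma^j=D_\sigma^ja_\sigma^j.$$

Let $F_\sigma$ be the event that its $l$-th layer distorts $h_\sigma^{l-1}(x)$ for some $x\in\mathcal X$. Let $\Sigma_\sigma\subseteq\{\pm1\}^M$ be the set of sign vectors, without zeros, taken by $(a^1_\sigma(x),\dots,a^l_\sigma(x))$ on $\mathcal X$.

These preactivations are $M$ linear forms in $x$. By Schläfli's bound, $M$ hyperplanes cut $\mathbb R^d$ into at most $\sum_{i\le d}\binom Mi\le(eM/d)^d$ open cells. Hence $|\Sigma_\sigma|\le(eM/d)^d$.

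*Freezing the pattern.* Suppose $l$ is the first layer that is not good. The inputs witnessing this form a nonempty open subset of $\mathcal X$, on which $h^0,\dots,h^{l-1}$ are nonzero. Almost surely, at every point of a fixed countable dense subset of $\mathcal X$, the vector $a^j$ has no zero coordinate whenever $h^{j-1}\ne0$. So some witness has a sign pattern $\sigma$ without zeros. The two networks agree at that witness. Thus $\sigma\in\Sigma_\sigma$ and $F_\sigma$ occurs.

*Flipping signs.* Fix $\sigma$ and its masks. Take diagonal sign matrices $S^1,\dots,S^l$, let $S^0$ be the identity, and replace each $W^j$ by $S^jW^jS^{j-1}$. The law of the weights is unchanged. Diagonal matrices commute, so $a_\sigma^j$ becomes $S^ja_\sigma^j$ and $h_\sigma^j$ becomes $S^jh_\sigma^j$. Thus $F_\sigma$ is unchanged, while $\Sigma_\sigma$ is multiplied by an arbitrary sign vector.

It follows that $\Pr(\tau\in\Sigma_\sigma,\ F_\sigma)$ is the same for all $\tau\in\{\pm1\}^M$. Averaging over $\tau$,

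$$\Pr(\sigma\in\Sigma_\sigma,\ F_\sigma)=2^{-M}\,\mathbb E\big[|\Sigma_\sigma|\mathbf 1_{F_\sigma}\big]\le(eM/d)^d\,2^{-M}\Pr(F_\sigma).$$

*Summing over patterns.* The sum $\sum_\sigma2^{-M}\Pr(F_\sigma)$ is the failure probability of layer $l$ when the masks are independent fair coins. Given the earlier weights and masks, the inputs to that layer form a subspace of dimension at most $d$. Lemma 2 finishes the proof. $\square$

**Theorem 2.** *Suppose that for every $l$ we have $n_l\ge n_*$ and*

$$M_l\le\frac{n_l}{n_*}\cdot\frac{d}{7\Delta^5}\Big(\frac{4L}{\delta}\Big)^{4/d}.\tag{3}$$

*Then with probability at least $1-\delta$ all layers are good, and so (1) holds. Condition (3) is automatic if the network has at most $2d^6$ neurons.*

**Proof.** Put $\tau=n_l/n_*\ge1$. Then $n_l\epsilon^2/19\ge5\tau B$. Since $81e/7<2^5$, condition (3) gives

$$\Big(\frac{81eM_l}d\Big)^d\le\tau^d\Big(\frac2\Delta\Big)^{5d}\Big(\frac{4L}\delta\Big)^4=\tau^de^{5B}\frac{\delta}{4L}\le e^{5\tau B}\frac\delta{4L}.$$

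The last step uses $\tau\le e^{\tau-1}$ and $d\le B$. So the bound in Lemma 3 is at most $\delta/(2L)$, and we sum over $l$. The final assertion follows from $\Delta^{-5}\ge(\sqrt3\,d)^5>14d^5$. $\square$

This completes the short proof. A different argument gives a result with no condition on the size of the network.

**Theorem 3.** *There are absolute constants $\epsilon_0,C_*>0$ such that, at any depth, all layers are good with probability at least $1-\delta$ in each of these cases:*

*(a) $\epsilon\le\epsilon_0$ and $n_l\ge n_*$ for all $l$;*

*(b) $n_l\ge C_*\epsilon^{-2}\big(d+\log(4L/\delta)\big)$ for all $l$, which holds in particular if $n_l\ge C_*n_*$.*

The idea is that the kink of the ReLU slightly shrinks the Gaussian width of the normalized activations once that width is large. The full proof is in Appendix A.

### 3.2 Gradient Norm Equality

For a differentiable loss $\ell$, let $\delta^l=\partial\ell/\partial a^l$ and $\delta(x,y)=\delta^L$. With $D^l=\operatorname{diag}(\mathbf 1\{a^l>0\})$, backpropagation gives

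$$\delta^l=D^l(W^{l+1})^T\delta^{l+1},\qquad \frac{\partial\ell}{\partial W^l}=\delta^l(h^{l-1})^T.$$

Each backward step is a masked layer, so Lemma 1 already covers it. We keep the idealizing assumption attached to Theorem 3 of Arpit and Bengio: $\delta^{l+1}$ is independent of $(D^l,W^{l+1})$.

**Theorem 4.** *Let all weight matrices be $n\times n$, fix $N$ samples, and make this assumption. With probability at least $1-4NLe^{-nI(\epsilon)}$, every sample and every layer satisfy the inequalities in (1) and*

$$(1-\epsilon)^L\|x\|^2\|\delta(x,y)\|^2\le\Big\|\frac{\partial\ell}{\partial W^l}\Big\|_F^2\le(1+\epsilon)^L\|x\|^2\|\delta(x,y)\|^2.$$

**Proof.** Samples with $x=0$ are trivial. The mask $D^l$ is independent of $W^{l+1}$ and takes each nonzero value with probability at most $2^{-n}$. By Lemma 1, the probability that $D^l\ne0$ and the backward step distorts $\delta^{l+1}$ is at most $2e^{-nI(\epsilon)}$.

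Exclude these events and all forward distortions, at most $2NL$ events in total. Then no mask is zero, so no step distorts. The product $\|\delta^l\|^2\|h^{l-1}\|^2$ involves $L-l$ backward steps and $l-1$ forward steps, which proves the claim. $\square$

## 4 Tightness of Bound

The table compares the widths proved sufficient for (1) with the claimed width $n_*$.

| Setting | Sufficient width | Result |
|---|---|---|
| Any $\epsilon$, size condition (3) | $n_*$ | Theorem 2 |
| $\epsilon\le\epsilon_0$, any size | $n_*$ | Theorem 3(a) |
| Any $\epsilon$, any size | $C_*n_*$ | Theorem 3(b) |

For $d=500$, the input dimension in the experiments of Arpit and Bengio, condition (3) allows more than $3\times10^{16}$ neurons. In all three rows we control each layer separately, which is more than (1) asks. Theorem 3(b) also removes the factor $\log(2/\Delta)$ from the order of the width.

We have not proved (1) at width exactly $n_*$ when $\epsilon>\epsilon_0$ and (3) fails. We have not computed $\epsilon_0$ or $C_*$, and the argument as written makes $\epsilon_0$ very small.

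## 5 Conclusion

ReLU layers do not map subspaces to subspaces, but masked linear layers do. Sign symmetry transfers their failure probability to the ReLU network at the cost of one cell count. This gives a short proof of the subspace theorem with its original constants under condition (3). Without that condition, the theorem holds up to an absolute factor in the width.

## Appendix A: Proofs

This appendix is needed only for Theorem 3. The letters $C,c$ denote positive absolute constants. We use three standard results.

- **Gaussian concentration.** If $f$ is 1-Lipschitz and $g$ is a standard Gaussian vector, then $\operatorname{Var}f(g)\le1$ and $\mathbb Ee^{t(f(g)-\mathbb Ef(g))}\le e^{t^2/2}$.
- **Bernstein's inequality.** A sum of $m$ independent centered variables with absolutely bounded subexponential norms exceeds $y\sqrt m$ in modulus with probability at most $2e^{-cy^2}$, for $0\le y\le\sqrt m$.
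- **Gordon's inequality.** Let $X_{ij},Y_{ij}$ be finite centered Gaussian arrays with $\mathbb EX_{ij}X_{i'j'}\ge\mathbb EY_{ij}Y_{i'j'}$, with equality when $i=i'$. For any reals $t_{ij}$, the variable $\max_i\min_j(X_{ij}+t_{ij})$ is stochastically at most $\max_i\min_j(Y_{ij}+t_{ij})$.

Fix $\lambda\ge1$. For a nonempty compact set $T$ of unit vectors and a standard Gaussian vector $g$, put

$$S_T=\max_{u\in T}\langle g,u\rangle,\qquad\Psi(T)=\mathbb Ee^{\lambda S_T},\qquad\bar\Psi(T)=\mathbb Ee^{\lambda\min(S_T,10\lambda)}.$$

Let $\phi(z)=z_+/\|z_+\|$, with $\phi(z)=0$ if $z_+=0$.

### A.1 Proofs for One Layer

**Lemma 4.** *Let $f:\mathbb R^m\to\mathbb R$ be $\kappa$-Lipschitz, where $0<\kappa\le1$. Let $G$ be a standard Gaussian matrix with $m$ rows and $a$ a standard Gaussian vector in $\mathbb R^m$. Then*

$$\mathbb E\exp\Big(\lambda\max_{u\in T}f(Gu)\Big)\le\Psi(T)^\kappa\,e^{-\kappa^2\lambda^2/2}\,\mathbb Ee^{\lambda f(a)}.$$

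**Proof.** We have $f(y)=\sup_z\min_{\|v\|=\kappa}[f(z)+\langle v,y-z\rangle]$. Use indices $i=(u,z)$ and $j=v$, shifts $f(z)-\langle v,z\rangle$, and

$$X=\langle v,Gu\rangle+\kappa\gamma,\qquad Y=\langle v,a\rangle+\kappa\langle g,u\rangle.$$

Here $\gamma$ is a standard Gaussian scalar, and $G,a,g,\gamma$ are independent. The difference of covariances is $(\kappa^2-\langle v,v'\rangle)(1-\langle u,u'\rangle)\ge0$, which vanishes when $u=u'$.

Apply Gordon's inequality to finite index sets, and let them increase to dense sets, first in $j$ and then in $i$. This shows that $\max_uf(Gu)+\kappa\gamma$ is stochastically at most $f(a)+\kappa S_T$. Take exponential moments and use $\mathbb Ee^{\kappa\lambda S_T}\le\Psi(T)^\kappa$. $\square$

**Lemma 5.** *There is an absolute constant $C_1\ge4$ with the following property. Let $m\ge C_1\lambda^2$, $\eta=m^{-1/2}$, $\kappa=1-\eta$, and*

$$f_g(y)=\sup_{z\in\mathbb R^m}\big[\min(\langle g,\phi(z)\rangle,10\lambda)-\kappa\|z-y\|\big].$$

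*For independent standard Gaussian $g,a\in\mathbb R^m$, we have $\mathbb Ee^{\lambda f_g(a)}\le e^{\lambda^2/2+C_1\lambda\eta}+2$.*

**Proof.** *Step 1: one neuron.* For real $w,z,\alpha$ and $s>0$, maximizing separately over $z\ge0$ and $z\le0$ gives

$$w(z_+-\alpha_+)-\frac{(z-\alpha)^2}{2s}\le\frac s2\begin{cases}w^2-(-w-\alpha/s)_+^2,&\alpha>0,\\ w_+(w+2\alpha/s)_+,&\alpha<0.\end{cases}\tag{4}$$

*Step 2: the gain at the kink exceeds the loss.* Let $g'$ be a standard Gaussian vector independent of $a$. Let $P(s)$ and $Q(s)$ be the sums over $i$ of

$$p_i(s)=\mathbf 1_{a_i<0}\,(g_i')_+(g'_i+2a_i/s)_+,\qquad q_i(s)=\mathbf 1_{a_i>0}\,(-g'_i-1.1a_i/s)_+^2.$$

Both terms are nondecreasing in $s$, lie in $[0,g_i'^2]$, and vanish unless $|a_i|\le s|g_i'|$. Given $g'_i$, that event has probability at most $s|g_i'|$.

Put $\beta=\mathbb E(g_i')_+^3/\sqrt{2\pi}$. Substituting $a_i=sy$ and using dominated convergence, as $s\to0$,

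$$\mathbb Ep_i(s)/s\to\beta/4,\qquad\mathbb Eq_i(s)/s\to\beta/3.3.$$

Let $Y=p_i(1.1s)-q_i(s)$. Since $1.1/4<1/3.3$, there are absolute $b,s_0>0$ with $\mathbb EY\le-5bs$ for $s\le s_0$. We take $s_0\le\min(1/40,b/16)$. The bounds on $p_i,q_i$ also give $\mathbb EY^2e^{|Y|/4}\le Cs$. So for a small absolute $\theta\in(0,1/4]$,

$$\mathbb Ee^{\theta Y}\le1-5b\theta s+C\theta^2s\le e^{-4b\theta s}.$$

Define $\zeta=\sup_{0<s\le s_0}(P(s)-Q(s)+2bms)_+$ and $t_k=1.1^k/m$ for $k\ge0$. By monotonicity,

$$e^{\theta\zeta}\le e^{\theta(P(1/m)+2b)}+\sum_{k:\,t_k\le s_0}e^{\theta(P(1.1t_k)-Q(t_k)+2.2bmt_k)}.$$

The first term has mean at most $e^{2b\theta}(1+C/m)^m$. The $k$-th term of the sum has mean at most $\exp(-1.8b\theta\cdot1.1^k)$. Hence $\mathbb Ee^{\theta\zeta}\le C$.

*Step 3: a pointwise bound.* Let $\rho=\|a_+\|$ and $u=\phi(a)$. Take a standard Gaussian scalar $\xi$ independent of $(a,g')$, and realize $g$ as $g'+(\xi-\langle g',u\rangle)u$. This vector is standard Gaussian and independent of $a$. Set

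$$H=\Big(\sum_{a_i>0}(g_i'^2-a_i^2)\Big)_++\zeta,\qquad V=\frac{(1+2H/\sqrt m)^2}{2b},$$

$$\Omega=\{m/4\le\rho^2\le m,\ \ \|g'\|\le2\sqrt m,\ \ H\le m\}.$$

We claim that $f_g(a)\le(\xi+\eta V)_+$ almost surely on $\Omega$. Fix $z$ and put

$$r=\|z-a\|,\qquad t=\min(\langle g,\phi(z)\rangle,10\lambda),\qquad v=t-\xi.$$

We must bound $t-\kappa r$. The bound is immediate unless $t>0$, $v>0$ and $0<r<20\lambda$, so assume these. Then $s=r/\rho\le s_0$ if $C_1$ is large.

Let $w=g-tu=g'-(\langle g',u\rangle+v)u$. We have $\langle w,z_+\rangle\ge t\|z_+\|-t\langle u,z_+\rangle\ge0$ and $\langle w,a_+\rangle=-v\rho$. Thus

$$v\rho\le\langle w,z_+-a_+\rangle.\tag{5}$$

Cauchy–Schwarz gives $v\le(2\sqrt m+v)s$, so $v^2\le16ms^2\le bms$. The coordinates of $w$ satisfy:

- $w_i=g_i'$ when $a_i<0$;
- $-w_i\ge-g'_i-4a_i\ge-g'_i-0.1a_i/s$ when $a_i>0$;
- $\sum_{a_i>0}w_i^2=\sum_{a_i>0}g_i'^2-\langle g',u\rangle^2+v^2$.

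Summing (4) over the coordinates and inserting the result in (5),

$$v\rho\le\frac{r^2}{2s}+\frac s2\Big(\sum_{a_i>0}g_i'^2+v^2+P(s)-Q(s)\Big)\le r\rho+\frac s2(H-bms).$$

Divide by $\rho$ and use $m/4\le\rho^2\le m$. This gives $v-r\le2rH/m-br^2/(2\sqrt m)$. The claim follows, because

$$t-\kappa r=\xi+(v-r)+\eta r\le\xi+\eta\Big[r\Big(1+\frac{2H}{\sqrt m}\Big)-\frac{br^2}2\Big]\le\xi+\eta V.$$

*Step 4: integration.* Bernstein's inequality and Step 2 give $\Pr(H>y\sqrt m)\le Ce^{-cy^2}$ for $0\le y\le\sqrt m$. They also give $\Pr(\Omega^c)\le Ce^{-cm}$. The first bound implies $\mathbb Ee^{\theta'V\mathbf 1_\Omega}\le2$ for an absolute $\theta'>0$.

For large $C_1$ we have $\lambda\eta\le\theta'$, so Jensen's inequality gives $\mathbb Ee^{\lambda\eta V\mathbf 1_\Omega}\le2^{\lambda\eta/\theta'}$. Finally, $f_g\le10\lambda$ everywhere, and $\xi$ is independent of $V\mathbf 1_\Omega$. Therefore

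$$\mathbb Ee^{\lambda f_g(a)}\le1+e^{\lambda^2/2}\,2^{\lambda\eta/\theta'}+Ce^{10\lambda^2-cm}.$$

This proves the lemma when $C_1$ is large enough. $\square$

### A.2 Proofs for Arbitrary Depth

**Proposition 1.** *There is an absolute constant $C_0\ge81$ with the following property. If $\lambda\ge\max(C_0,\sqrt d)$ and every $n_l\ge C_0\lambda^2$, then with probability at least $1-8Le^{-\lambda^2/2}$,*

$$\big|\|h^l(x)\|-\|h^{l-1}(x)\|\big|\le\frac{3\lambda}{\sqrt{n_l}}\|h^{l-1}(x)\|\qquad\forall x\in\mathcal X,\ \forall l\in[L].$$

**Proof.** We first show that truncation costs little:

$$\bar\Psi(T)\le e^{3\lambda^2}\quad\Longrightarrow\quad\Psi(T)\le\bar\Psi(T)+1.\tag{6}$$

Jensen's inequality and $\operatorname{Var}S_T\le1$ give $\min(\mathbb ES_T,10\lambda)-1\le3\lambda$, so $\mathbb ES_T\le4\lambda$. Gaussian concentration then gives $\Psi(T)-\bar\Psi(T)\le\mathbb Ee^{2\lambda S_T-10\lambda^2}\le1$.

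Put $\nu=e^{-\lambda^2/2}$. We may assume $8L\nu\le1$. Let $G^l=\sqrt{n_l/2}\,W^l$, let $T_0$ be the unit sphere of $\mathcal X$, and let $T_l=\phi(G^lT_{l-1})$. Starting from the sure event $E_0$, define

$$A_l=E_{l-1}\cap\Big\{\big|\|(G^lu)_+\|-\sqrt{n_l/2}\big|\le2\lambda+1\ \ \forall u\in T_{l-1}\Big\},$$

$$E_l=A_l\cap\{\bar\Psi(T_l)\le e^{3\lambda^2}\}.$$

On $A_l$, the set $T_l$ is a compact set of unit vectors. Let $\mu_0=\Psi(T_0)$ and $\mu_l=1+\mathbb E[\bar\Psi(T_l)\mathbf 1_{A_l}]$. By (6), $\mathbb E[\Psi(T_l)\mathbf 1_{E_l}]\le\mu_l$.

Take $m=n_l$ in Lemma 5. The function $f_g$ is $\kappa$-Lipschitz and dominates $\min(\langle g,\phi(\cdot)\rangle,10\lambda)$. Apply Lemma 4 conditionally on $g$ and the earlier layers, then Lemma 5, then Jensen's inequality. For $C_0\ge2C_1$ this gives

$$\mu_l\le1+\mu_{l-1}^{\kappa}e^{-\kappa^2\lambda^2/2}\big(e^{\lambda^2/2+C_1\lambda\eta}+2\big)\le1+\mu_{l-1}^{1-\eta}\big(e^{3\lambda^2/2}\big)^{\eta}(1+2\nu).$$

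Gaussian concentration gives $\mu_0\le e^{\lambda\sqrt d+\lambda^2/2}\le e^{3\lambda^2/2}$. By induction,

$$\mu_l\le e^{3\lambda^2/2}(1+3\nu)^l\le2e^{3\lambda^2/2}\qquad(l\le L).$$

Markov's inequality now gives $\Pr(A_l\setminus E_l)\le\mu_le^{-3\lambda^2}\le2\nu$.

Next let $a$ be standard Gaussian in $\mathbb R^{n_l}$. Since $\mathbb E\|a_+\|^2=n_l/2$ and $\operatorname{Var}\|a_+\|\le1$, the mean of $\|a_+\|$ is within $1$ of $\sqrt{n_l/2}$. Apply Lemma 4 with $\kappa=1$ to $f(z)=\pm(\|z_+\|-\mathbb E\|a_+\|)$. With Gaussian concentration and Markov's inequality, this gives

$$\Pr(E_{l-1}\setminus A_l)\le2\mu_{l-1}e^{-2\lambda^2}\le4\nu.$$

Hence $\Pr(E_L)\ge1-6L\nu$. On $E_L$ the conclusion follows from positive homogeneity and $\sqrt2(2\lambda+1)\le3\lambda$. $\square$

**Proof of Theorem 3.** (a) Take $\lambda^2=2B$. Then $\lambda^2\ge2d\log(6/\epsilon)$ and $n_l\ge48\lambda^2/\epsilon^2$. So Proposition 1 applies once $\epsilon_0\le1/2$ is small enough. Its failure probability is $8Le^{-B}=2\delta(\Delta/2)^d\le\delta$. The relative error in each norm is at most $3\epsilon/\sqrt{48}<0.44\epsilon$. Since $(1\pm0.44\epsilon)^2\in[1-\epsilon,1+\epsilon]$, every layer is good.

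(b) Take $\lambda^2=C_0^2(d+\log(4L/\delta))$ and $C_*=C_0^3$. Then $n_l\ge C_0\lambda^2/\epsilon^2$, so Proposition 1 applies with failure probability at most $\delta$. The relative error is at most $3\epsilon/\sqrt{C_0}\le\epsilon/3$, so again every layer is good. $\square$
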